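\documentclass{article}
\usepackage{fullpage}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\CH}{\mathcal H}
\newcommand{\CX}{\mathcal X}
\newcommand{\CZ}{\mathcal Z}
\newcommand{\bit}{\operatorname{bit}}
\newcommand{\cont}{\mathrm{cont}}
\newcommand{\Borel}{\mathrm{Borel}}
\newcommand{\univ}{\mathrm{univ}}

\title{Measurability and Optimal Realizable Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labels are real numbers observed without noise, learnability is characterized by the one-inclusion graph (OIG) dimension. The learners behind this characterization come from a compactness argument on uncountable graphs, which leaves open whether they can be made measurable. We show that they cannot. There is a compact class of functions $\N\to[0,1]$, with OIG dimension at most $2$ at every scale, which no universally measurable learner can learn.

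We then determine what measurable learners can learn. The answer is given by the \emph{Bayesian dimension}, which records how well one label can be predicted from the others under an arbitrary prior. It characterizes learnability by both Borel and universally measurable learners for all \emph{$\sigma$-closed} classes, including every class that depends continuously on finitely many real parameters. Applied to the closure of a class, it characterizes learnability by learners that are continuous in the labels.

Finally, if a medial limit exists, as it does under Martin's axiom, the characterization for universally measurable learners extends to every Borel-parametrized class and gives the optimal transductive error exactly. For Borel learners, we prove that this extension is false.
\end{abstract}

\tableofcontents

\section{Introduction}

In realizable regression, a learner observes the exact values of an unknown function $h\in\CH\subseteq[0,1]^\CX$ at random points and must approximate $h$ at a fresh point. A real number can carry an unlimited amount of information, so a class may be learnable in this setting even when its fat-shattering dimension is infinite \citep{blw}. The problem of characterizing the learnable classes goes back to \citet{simon}. It was answered by \citet{attias}: a class is learnable exactly when its one-inclusion graph (OIG) dimension is finite at every scale.

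That answer allows a learner to be any function of its sample. The learner is an orientation of a hypergraph which may have continuum many vertices, and it is assembled from orientations of finite subgraphs by compactness. Nothing in the construction makes it measurable. On the other hand, every procedure built from arithmetic, comparisons, and limits of sequences is Borel. A class with no measurable learner is therefore beyond the reach of algorithms, even those granted exact real arithmetic and unlimited time.

Such concerns are usually set aside by assuming that the \emph{class} is suitably measurable, or that the label set is countable. \citet{hmz}, for example, study countable label sets and name the measurability of the learner as the main difficulty in going further. In regression, uncountably many labels are unavoidable. We are thus led to the following question:

\begin{quote}
\emph{Which classes of real-valued functions can be learned, in the realizable case, by a measurable learner?}
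\end{quote}

We first show that the OIG dimension gives the wrong answer, even for compact classes on a countable domain. The reason is easiest to state in terms of priors. Finite subgraphs of the OIG correspond to finitely supported priors over $\CH$, and these are the only obstacles to an arbitrary learner. A measurable learner can be integrated against every prior. It turns out that a non-atomic prior can be far harder than all finitely supported ones.

\paragraph{Contributions.}
Let $\beta_\CH(n)$ be the largest Bayes error, over all choices of $n$ points and of a prior on their labelings by $\CH$, of predicting a random one of the labels from the rest. The \emph{Bayesian dimension} $d_\epsilon(\CH)$ is the largest $n$ with $\beta_\CH(n)>\epsilon$. We prove the following.
\begin{enumerate}
\item Some compact class has OIG dimension at most $2$ at every scale, yet is not learnable by any universally measurable learner (Theorem~\ref{thm:separation}).
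\item A class is learnable by learners that are continuous in the labels if and only if its closure has finite Bayesian dimension at every scale (Theorem~\ref{thm:continuous}).
\item A $\sigma$-closed class is learnable by Borel learners, or equivalently by universally measurable ones, if and only if its Bayesian dimension is finite at every scale (Theorem~\ref{thm:borel}).
\item If a medial limit exists, then for every class the optimal transductive error of universally measurable learners is exactly $\beta_\CH(n)$. Their sample complexity lies between $d_{2\epsilon}(\CH)/2$ and $d_\epsilon(\CH)$ (Theorem~\ref{thm:general}).
\item Some class has $\beta_\CH(n)\le 1/n$ but is not learnable by Borel learners (Theorem~\ref{thm:noborel}). So the hypothesis of $\sigma$-closedness in the third result cannot be dropped.
\end{enumerate}
Only the upper bounds in the fourth result use an assumption beyond ZFC. We do not know whether it can be removed, and Remark~\ref{rmk:axiom} explains what removing it would entail.

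\paragraph{Techniques and connections.}
Our first class is built from noncommutative power series. Its OIGs are forests, which are easy to orient once a root is chosen in each tree, but an invariant measure rules out every good measurable orientation. The positive results begin with minimax duality on compact sets of labelings, which yields continuous learners. We pass to countable unions of compact sets by letting the sample decide which set to use. We pass to all analytic sets by showing that optimal transductive error is a \emph{Choquet capacity}. In this sense, compact subclasses play the role for measurable learners that finite subclasses play for arbitrary ones.

\subsection{Related Work}

The fat-shattering dimension characterizes regression in the agnostic case and under label noise \citep{abch,blw}. The work closest to ours is the characterization of the realizable case by \citet{attias}, which builds on the use of OIGs in classification \citep{hlw,ds,brukhim}. Our counterexample is consistent with their theorem, since their learners are not required to be measurable. For the 0-1 loss, \citet{hall} expressed optimal transductive error exactly as a maximum over finite sets of labelings. For a wide range of losses, \citet{compact} showed that this error is determined by finite subproblems. Both results concern arbitrary learners.

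Universal measurability is the usual requirement on learners in the study of universal rates and consistency \citep{bousquet,hmz,tsir}. A separate line of work asks what a binary class must satisfy for consistent learners to succeed \citep{behw,campos,gupta}. To our knowledge, no earlier work characterizes realizable regression for measurable learners, or shows that measurability changes which regression problems are learnable.

Several of our tools come from elsewhere. Duality between minimax procedures and least favorable priors is due to \citet{wald}. Medial limits are due to Mokobodzki \citep{meyer}, and were combined with Choquet's theorem by \citet{bartl} to prove duality theorems in robust finance. It is well known that acyclic graphs can fail to have good measurable orientations \citep{adams,thornton}. Our task is to realize such graphs as the OIGs of a single class. We do so with cosets as labels, as in \citet{brukhim}, and with the power series method of \citet{magnus}. Finally, Theorem~\ref{thm:noborel} plays Baire category against measure, in the spirit of \citet{blackwell}.

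\section{Preliminaries}

\subsection{Notation}

We write $\N=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. Deleting the $i$th entry of a tuple $v$ gives $v_{-i}$. The closure of a set $V$ is $\overline V$. A subset of a Polish space is \textbf{analytic} if it is empty or a Borel image of a Polish space. A function is \textbf{universally measurable} if it is measurable for the completion of every Borel probability measure. Appendix~\ref{app:tools} states the standard facts that we use about these notions.

\subsection{Learning Theory}

The \textbf{domain} $\CX$ is a Polish space, and $\CZ=\CX\times[0,1]$. Throughout, a \textbf{class} is a nonempty family $\CH=\{h_\theta:\theta\in\Theta\}\subseteq[0,1]^\CX$, where $\Theta$ is Polish and $(\theta,x)\mapsto h_\theta(x)$ is Borel. This is the standard assumption of \citet{bousquet}. For $x\in\CX^n$, let $\CH|_x=\{(h(x_1),\ldots,h(x_n)):h\in\CH\}$.

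We identify $\CZ^n$ with $\CX^n\times[0,1]^n$, and call $R_x=\{y:(x,y)\in R\}$ a \textbf{section} of $R\subseteq\CZ^n$. The set of realizable samples
\[ \mathcal R_n=\{(x,y)\in\CZ^n: y\in\CH|_x\} \]
is analytic. A \textbf{realizable distribution} is the law of $(x,h(x))$, where $h\in\CH$ and $x$ is drawn from a Borel probability measure on $\CX$.

\begin{definition}
A \textbf{learner} with sample size $m\ge0$ is a function $A:\CZ^m\times\CX\to[0,1]$. It \textbf{attains error} $\epsilon$ if, for every realizable distribution $D$,
\[ \E_{S\sim D^m,\,(x,y)\sim D}\,|A(S,x)-y|\le\epsilon. \]
We call $A$ \textbf{continuous} if it is Borel and, for each fixed choice of the unlabeled points, is a continuous function of the labels in $[0,1]^m$.
\end{definition}

We consider three \textbf{types} of learner: continuous, Borel, and universally measurable. The least sample sizes at which they can attain error $\epsilon$ are denoted
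\[ m^{\cont}_\CH(\epsilon)\ \ge\ m^{\Borel}_\CH(\epsilon)\ \ge\ m^{\univ}_\CH(\epsilon). \]
A class is \textbf{learnable} by a given type if the corresponding quantity is finite for all $\epsilon>0$. Since the loss is bounded, Markov's inequality shows that this agrees with PAC learnability. Randomization does not help: averaging a learner over its random seed preserves its type and, by convexity, does not increase its error.

\subsection{Error: Expected and Transductive}

As is usual when working with OIGs, we reduce learning to leave-one-out prediction.

\begin{definition}
An \textbf{$n$-rule} is a tuple $f=(f_1,\ldots,f_n)$ of functions $f_i:\CX^n\times[0,1]^{n-1}\to[0,1]$. Its \textbf{transductive error} on $z=(x,y)\in\CZ^n$ is
\[ L(f,z)=\frac1n\sum_{i=1}^n|f_i(x,y_{-i})-y_i|. \]
For $R\subseteq\CZ^n$ we set $L(f,R)=\sup_{z\in R}L(f,z)$, where $\sup\emptyset=0$.
\end{definition}

Rules have types just as learners do. When a rule $g$ does not depend on $x$, we write $L(g,y)$. The next lemma is a form of the leave-one-out argument of \citet{hlw}, and is proved in Appendix~\ref{app:convert}.

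\begin{lemma}\label{lem:convert}
The following conversions preserve type.
\begin{enumerate}
\item Each $n$-rule $f$ yields a learner $A$ with sample size $n-1$, invariant under reordering of its sample, such that
\[ \frac1n\sum_{i=1}^n|A(z_{-i},x_i)-y_i|\le L(f,R) \]
whenever $R\subseteq\CZ^n$ is permutation-invariant and $z\in R$. In particular, $A$ attains error $L(f,\mathcal R_n)$.
\item Each learner with sample size $m$ that attains error $\epsilon$ yields, for every $n\ge\max(2m,1)$, an $n$-rule $f$ with $L(f,\mathcal R_n)\le2\epsilon$.
\end{enumerate}
\end{lemma}

\section{One-inclusion Graphs and the Bayesian Dimension}

We begin by recalling the dimension which governs arbitrary learners.

\begin{definition}[\citealp{attias}]
The \textbf{one-inclusion graph} of $V\subseteq[0,1]^n$ has vertex set $V$. It has an edge $(i,u)$ for each $i\in[n]$ and $u\in\{v_{-i}:v\in V\}$, incident to the vertices $v$ with $v_{-i}=u$. An \textbf{orientation} assigns each edge to an incident vertex. The \textbf{$\gamma$-outdegree} of $v$ is the number of $i$ for which $(i,v_{-i})$ is assigned to a vertex $v'$ with $|v_i'-v_i|>\gamma$. The \textbf{$\gamma$-OIG dimension} of $\CH$ is the supremum of those $n$ for which, for some $x\in\CX^n$, the OIG of $\CH|_x$ has a finite subgraph in which every orientation leaves a vertex with $\gamma$-outdegree greater than $n/3$.
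\end{definition}

An orientation defines a rule: on seeing $y_{-i}$, predict the $i$th entry of the vertex to which $(i,y_{-i})$ is assigned. A finite subgraph with no good orientation thus witnesses that every rule errs. Our dimension uses probability measures as witnesses instead.

\begin{definition}
A \textbf{prior} on $V\subseteq[0,1]^n$ is a Borel probability measure $\mu$ giving full measure to some Borel subset of $V$. Its \textbf{Bayes error} is
\[ B(\mu)=\frac1n\sum_{i=1}^n\ \inf_{g}\ \E_{y\sim\mu}|g(y_{-i})-y_i|, \]
where $g$ ranges over Borel functions $[0,1]^{n-1}\to[0,1]$. We let $B(V)$ be the supremum of $B(\mu)$ over priors on $V$.
\end{definition}

Each infimum is the mean absolute deviation of $y_i$ from its conditional median given $y_{-i}$.

\begin{definition}
The \textbf{Bayesian complexity} and \textbf{Bayesian dimension} of $\CH$ are
\[ \beta_\CH(n)=\sup_{x\in\CX^n}B(\CH|_x)
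\qquad\text{and}\qquad
d_\epsilon(\CH)=\sup\{n\in\N:\beta_\CH(n)>\epsilon\}. \]
We define $\bar\beta_\CH(n)$ and $\bar d_\epsilon(\CH)$ in the same way, with $\overline{\CH|_x}$ in place of $\CH|_x$.
\end{definition}

Every prior is an obstacle to measurable learning.

\begin{lemma}\label{lem:lower}
If $f$ is a universally measurable $n$-rule and $R\subseteq\CZ^n$, then $L(f,R)\ge\sup_x B(R_x)$. Consequently, $m^{\univ}_\CH(\epsilon)\ge d_{2\epsilon}(\CH)/2$ for every class $\CH$.
\end{lemma}
\begin{proof}
Fix $x$ and a prior $\mu$ on $R_x$. Each $f_i(x,\cdot)$ agrees with a Borel function almost surely under the law of $y_{-i}$. Hence $L(f,R)\ge\E_{y\sim\mu}L(f,(x,y))\ge B(\mu)$. If $m=m^{\univ}_\CH(\epsilon)$ is finite, Lemma~\ref{lem:convert} now gives $\beta_\CH(n)\le2\epsilon$ for all $n\ge\max(2m,1)$.
\end{proof}

On a compact set of labelings there are no other obstacles, even for continuous rules.

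\begin{proposition}\label{prop:minimax}
Let $K\subseteq[0,1]^n$ be compact and let $c>B(K)$. There is a tuple $g$ of continuous functions $g_i:[0,1]^{n-1}\to[0,1]$ with $L(g,y)<c$ for all $y\in K$.
\end{proposition}
\begin{proof}
Suppose not, so that $K$ is nonempty. In the Banach space $C(K)$, let $\mathcal C$ be the set of functions that dominate $L(g,\cdot)$ for some continuous $g$. It is convex because $L$ is convex in $g$. By assumption it is disjoint from the open convex set $\mathcal O=\{u:\max u<c\}$.

The Hahn--Banach and Riesz theorems give a nonzero signed measure $\mu$ on $K$ and a number $s$ with $\int u'\,d\mu<s\le\int u\,d\mu$ for all $u'\in\mathcal O$ and $u\in\mathcal C$. As $\mathcal O$ is closed under subtracting nonnegative functions, $\mu$ is nonnegative, and we normalize it to have mass $1$. The constants below $c$ belong to $\mathcal O$, so $s\ge c$. Thus $\E_\mu L(g,y)\ge c$ for every continuous $g$. Continuous $[0,1]$-valued functions are $L^1$-dense among Borel ones, so $B(\mu)\ge c$, a contradiction.
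\end{proof}

\begin{remark}
Applying Proposition~\ref{prop:minimax} to finite sets and then Tychonoff's theorem, as in \citet{compact}, shows that the optimal transductive error of \emph{arbitrary} rules is the supremum of $B(\mu)$ over \emph{finitely supported} priors. For the 0-1 loss, the uniform priors on finite sets give the formula of \citet{hall}.
\end{remark}

\section{Measurable Learning}

We now show that finitely supported priors do not govern measurable learners, and that general priors do. All results of this section hold in ZFC.

\subsection{An Impossibility Result}

One might expect that every prior on a compact class is approximated by finitely supported ones. This is true in the weak topology, but Bayes error is not continuous in that topology. After discretizing a prior, the low-order digits of one label may reveal all of the others.

\begin{theorem}\label{thm:separation}
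There is a class $\CH\subseteq[0,1]^\N$, compact in the product topology, with the following properties.
\begin{enumerate}
\item Its $\gamma$-OIG dimension is at most $2$ for every $\gamma>0$. For every $m$, some learner with sample size $m$ attains error $1/(m+1)$.
\item For every $n$ we have $\beta_\CH(n)\ge1/6$. No universally measurable learner, of any sample size, attains error less than $1/12$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
See Appendix~\ref{app:separation} for the proof. Hypotheses are indexed by a compact group $G$ of power series in noncommuting variables $\xi_1,\xi_2,\ldots$. The label that $g$ gives to the point $i$ encodes the coset of $g$ modulo the series not involving $\xi_i$. A cycle in an OIG would give an identity in $G$ that noncommutativity forbids, so each OIG is a forest. However, multiplication by $1+\xi_i$ preserves the uniform measure on $G$, moves the $i$th label by at least $1/3$, and fixes every other label.
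\end{proof}

Realizable distributions over a countable domain have countable support. The error of the non-measurable learner in the first claim is therefore well defined.

\subsection{Continuous Learning and Finite Precision}

To turn Proposition~\ref{prop:minimax} into a learner, we must choose $g$ as a Borel function of the unlabeled points. For each $n$, fix a sequence $g^1,g^2,\ldots$ that is dense, in the uniform norm, among $n$-tuples of continuous functions $[0,1]^{n-1}\to[0,1]$.

\begin{lemma}\label{lem:select}
Let $R\subseteq\CZ^n$ be analytic and let $c>\sup_xB(\overline{R_x})$. Then some continuous $n$-rule $f$ has $L(f,R)\le c$.
\end{lemma}
\begin{proof}
The sets $E_j=\{x:L(g^j,y)\ge c\text{ for some }y\in R_x\}$ are analytic. They have empty intersection, by Proposition~\ref{prop:minimax} and density. Novikov's separation theorem gives Borel sets $E_j'\supseteq E_j$ with empty intersection. Given $x$, use $g^j$ for the first $j$ with $x\notin E_j'$.
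\end{proof}

\begin{theorem}\label{thm:continuous}
For every class $\CH$, the infimum of $L(f,\mathcal R_n)$ over continuous $n$-rules is $\bar\beta_\CH(n)$. Moreover,
\[ \tfrac12\,\bar d_{2\epsilon}(\CH)\ \le\ m^{\cont}_\CH(\epsilon)\ \le\ \bar d_{\epsilon/2}(\CH). \]
\end{theorem}
\begin{proof}
A continuous rule has the same worst-case error on $\CH|_x$ as on its closure. The first claim thus follows from Lemmas~\ref{lem:lower} and~\ref{lem:select}. The lower bound on $m^{\cont}_\CH$ follows from Lemma~\ref{lem:convert}(2). For the upper bound, apply Lemma~\ref{lem:convert}(1) with $n=\bar d_{\epsilon/2}(\CH)+1$, for which $\bar\beta_\CH(n)<\epsilon$.
\end{proof}

By uniform continuity, a continuous learner loses arbitrarily little by reading only finitely many digits of each label, their number depending on the unlabeled points. When the sets $\CH|_x$ are closed we have $\bar d_\epsilon=d_\epsilon$. For such classes, anything that can be learned measurably can be learned at finite precision, and the Bayesian complexity can be recovered from finite OIGs.

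\begin{corollary}
Let $V\subseteq[0,1]^n$ be nonempty, and let $V^{[k]}$ be the set of points of the grid $\{0,2^{-k},\ldots,1\}^n$ within $\ell_\infty$ distance $2^{-k}$ of $V$. Then $B(\overline V)=\lim_kB(V^{[k]})$.
\end{corollary}
\begin{proof}
For $c>B(\overline V)$, the rule of Proposition~\ref{prop:minimax} has error less than $c$ on a neighborhood of $\overline V$. So $B(V^{[k]})\le c$ for large $k$. Conversely, apply the proposition to $V^{[k]}$ and round each input label to the nearest grid point. This gives Borel rules on $\overline V$ which show that $B(\overline V)\le B(V^{[k]})+2^{-k}$.
\end{proof}

Taking the closure can destroy learnability. Let $s^1,s^2,\ldots$ list each finitely supported binary sequence infinitely often, and set $h_k(i)=|s^k_i-2^{-k-2}|$. A Borel learner recovers $k$ from one label. Yet the closure of $\CH|_{(1,\ldots,n)}$ contains $\{0,1\}^n$, so $\bar\beta_\CH(n)\ge1/2$.

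\subsection{Borel Learning with Increasing Unions}

\begin{definition}
A class is \textbf{$\sigma$-closed} if each $\mathcal R_n$ is a countable union of analytic sets whose sections are all closed.
\end{definition}

This holds whenever $\Theta$ is $\sigma$-compact and $\theta\mapsto h_\theta(x)$ is continuous for each $x$, as for neural networks with continuous activations. It holds whenever the labels lie in a fixed countable set, and whenever the sets $\CH|_x$ are closed. It is also preserved by countable unions of classes.

\begin{theorem}\label{thm:borel}
For a $\sigma$-closed class $\CH$, the following are equivalent.
\begin{enumerate}
\item $\CH$ is learnable by Borel learners.
\item $\CH$ is learnable by universally measurable learners.
\item $d_\epsilon(\CH)<\infty$ for every $\epsilon>0$.
\end{enumerate}
Furthermore, there is an absolute constant $C$ such that for all $\epsilon\in(0,1)$,
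\[ \tfrac12\,d_{2\epsilon}(\CH)\ \le\ m^{\univ}_\CH(\epsilon)\ \le\ m^{\Borel}_\CH(\epsilon)\ \le\ C\Big(d_{\epsilon/32}(\CH)+\frac1\epsilon\Big)\log\frac2\epsilon . \]
\end{theorem}
\begin{proof}[Proof sketch]
See Appendix~\ref{app:borel} for the proof. Lemma~\ref{lem:select} gives learners $A_1,A_2,\ldots$ such that each realizable sample of size $n$ is handled by all but finitely many of them. A few independent samples identify an $A_k$ that handles a random sample with probability $7/8$. A single point has little influence on a symmetric event. So, outside a set of test points of mass $O(1/n)$, this probability remains at least $3/4$ after conditioning on the test point. We output the median of several independent runs of $A_k$.
\end{proof}

\section{General Classes}

Theorem~\ref{thm:borel} pays for one increasing union with a logarithmic factor in sample size. To reach all analytic sets, we need a way to take such unions at no cost.

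\begin{definition}
A \textbf{medial limit} is a linear functional $\Lambda$ on bounded real sequences such that $\liminf_ka_k\le\Lambda(a)\le\limsup_ka_k$, and such that the restriction of $\Lambda$ to $[0,1]^\N$ is universally measurable.
\end{definition}

The usual definition also asks that $\Lambda$ commute with integrals, which we do not need. Medial limits exist under the continuum hypothesis \citep{meyer} and under Martin's axiom \citep{normann}. Their existence is not provable in ZFC \citep{larson}.

\begin{theorem}\label{thm:general}
Assume that a medial limit exists. For every class $\CH$ and every $n$,
\[ \min_{f}\ L(f,\mathcal R_n)=\beta_\CH(n), \]
where $f$ ranges over universally measurable $n$-rules. Consequently,
\[ \tfrac12\,d_{2\epsilon}(\CH)\ \le\ m^{\univ}_\CH(\epsilon)\ \le\ d_\epsilon(\CH). \]
\end{theorem}
\begin{proof}[Proof sketch]
See Appendix~\ref{app:general} for the proof. Regard the optimal error $I(R)$ as a function of the set $R\subseteq\CZ^n$. Medial limits of rules show that $I$ is continuous along increasing unions. On a compact set there is a near-optimal rule that is jointly continuous, and it therefore works on a neighborhood. These properties make $I$ a capacity, so its value on an analytic set is the supremum of its values on compact subsets.
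\end{proof}

The learners of Theorem~\ref{thm:general} cannot always be made Borel.

\begin{theorem}\label{thm:noborel}
There is a class $\CH$ on a countable domain with $\beta_\CH(n)\le1/n$ for all $n$, such that no Borel learner, of any sample size, attains error $1/25$.
\end{theorem}
\begin{proof}[Proof sketch]
See Appendix~\ref{app:noborel} for the proof. We start from an easy problem on $n$ points, in which each label carries one important bit and some hints about the other bits. We then repeatedly replace labels by sequences of labels whose bits converge. Under a known prior, one can look far enough along each sequence, so the Bayes error does not increase. For a Borel learner, a category argument trades each level of sequences for one edge of the cube $\{0,1\}^n$ on which the learner ignores the hints. After $n2^{n-1}$ levels it ignores them everywhere.
\end{proof}

\begin{remark}\label{rmk:axiom}
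The lower bound in Theorem~\ref{thm:noborel} uses only that certain functions derived from the learner have the Baire property. If the learner is universally measurable, so are these functions. A proof of Theorem~\ref{thm:general} in ZFC would therefore produce a universally measurable set without the Baire property. We are not aware of a ZFC construction of such a set.
\end{remark}

\section{Conclusion}

The priors that matter in realizable regression depend on what a learner is allowed to be. Finitely supported priors govern arbitrary learners, and priors on the closure of the class govern continuous learners. General priors on the class govern universally measurable learners, unconditionally for $\sigma$-closed classes and given a medial limit for all classes. The three resulting notions of learnability are distinct. Borel learners match universally measurable ones on $\sigma$-closed classes, but face a further obstacle in general.

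It remains open to characterize Borel learnability beyond $\sigma$-closed classes, and to decide whether Theorem~\ref{thm:general} needs its set-theoretic assumption. We also do not know whether the logarithmic factor in Theorem~\ref{thm:borel} is necessary.

\subsection*{Appendix Organization}

Appendix~\ref{app:tools} lists the results from descriptive set theory on which we rely. Appendix~\ref{app:proofs} contains the remaining proofs, in the order in which their statements appear.

\appendix

\section{Tools from Descriptive Set Theory}\label{app:tools}

All spaces below are Polish. The first four items are from \citet[Sections 8, 14, 15, 28, and 30]{kechris}, and the last is from \citet[Section 7.7]{bs}.

\begin{enumerate}
\item \textbf{Analytic sets.} These include the Borel sets, and are closed under countable unions, countable intersections, and Borel images and preimages. Every Polish space has a Borel injection into any nondegenerate interval. A Borel injection has a Borel image and a Borel inverse.

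\item \textbf{Novikov's separation theorem.} If analytic sets $E_1,E_2,\ldots$ have empty intersection, then so do some Borel sets $E_j'\supseteq E_j$.

\item \textbf{Choquet's theorem.} Let $I$ be a monotone $[0,1]$-valued function on all subsets of a space. Suppose that $I(\bigcup_kR^k)=\lim_kI(R^k)$ for every increasing sequence of sets $R^k$. Suppose also that whenever $K$ is compact and $I(K)<c$, some open $U\supseteq K$ has $I(U)<c$. Then $I(R)=\sup\{I(K):K\subseteq R\text{ compact}\}$ for every analytic $R$.

\item \textbf{Baire category.} A nonempty space is not meager in itself. A nonmeager set with the Baire property, such as a nonmeager Borel set, is comeager in some nonempty open set. Preimages of meager sets under continuous open maps are meager. If $M\subseteq Y\times Y'$ is meager, then the section $M_y$ is meager for comeager many $y\in Y$ (Kuratowski--Ulam).

\item \textbf{Universal measurability.} Compositions of universally measurable maps are universally measurable. Under any given Borel probability measure, a universally measurable real function agrees almost surely with a Borel function.
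\end{enumerate}

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:convert}}\label{app:convert}

For the first claim, consider a sample of size $n-1$ together with a test point. There are $n!$ ways to arrange these $n$ items in a row. For each arrangement, apply $f_i$, where $i$ is the position of the test point. Let $A$ output the average of the results. By convexity,
\[ \frac1n\sum_{i=1}^n|A(z_{-i},x_i)-y_i|\le\frac1{n!}\sum_\pi L(f,\pi z), \]
where $\pi$ ranges over permutations of the entries of $z$. The right side is at most $L(f,R)$ when $z\in R$. For $z\sim D^n$, the left side has expectation equal to the error of $A$ under $D$.

For the second claim, let $f_i(x,y_{-i})$ be the average of $A((z_{j_1},\ldots,z_{j_m}),x_i)$ over all $j\in([n]\setminus\{i\})^m$. Given $z\in\mathcal R_n$, the distribution that picks a uniformly random entry of $z$ is realizable. A given index is missed by $m$ draws with probability $(1-1/n)^m\ge1/2$. By convexity, the error of $A$ under this distribution is therefore at least $L(f,z)/2$.

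Both conversions take finite averages, so they preserve type. \qed

\subsection{Proof of Theorem~\ref{thm:separation}}\label{app:separation}

A \emph{word} is a finite string in the letters $\xi_1,\xi_2,\ldots$. A \emph{series} $g$ assigns a coefficient $g[w]\in\mathbb F_2$ to every word $w$. Series are added coefficientwise and multiplied by the rule $(gg')[w]=\sum_{uv=w}g[u]g'[v]$. We say that $g$ \emph{involves} $\xi_i$ if $g[w]=1$ for some word containing $\xi_i$.

Let $G$ be the set of series with coefficient $1$ on the empty word. It is a group, since $(1+u)^{-1}=\sum_{k\ge0}u^k$ when $u$ has no constant term. It is also a countable product of copies of $\mathbb F_2$, and so a compact Polish space. Multiplication and inversion are continuous, as each output coefficient depends on finitely many input coefficients.

Let $r_i:G\to G$ be the homomorphism that substitutes $0$ for $\xi_i$, and define
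\[ \lambda_i(g)=g\,r_i(g)^{-1}. \]

\begin{lemma}\label{lem:coset}
We have $\lambda_i(g)=\lambda_i(g')$ if and only if $g^{-1}g'$ does not involve $\xi_i$. Moreover, $\lambda_i(g)[\xi_i]=g[\xi_i]$.
\end{lemma}
\begin{proof}
The equation $g\,r_i(g)^{-1}=g'\,r_i(g')^{-1}$ rearranges to $g^{-1}g'=r_i(g^{-1}g')$. The second claim holds because $r_i(g)^{-1}$ has constant term $1$ and does not involve $\xi_i$.
\end{proof}

\begin{lemma}\label{lem:free}
Let $J\subseteq\N$, let $k\ge1$, and let $i_1,\ldots,i_k\in J$ satisfy $i_t\ne i_{t+1}$ for $t<k$. Suppose that each $a_t\in G$ involves $\xi_{i_t}$ and involves no other $\xi_j$ with $j\in J$. Then $a_1\cdots a_k\ne1$.
\end{lemma}
\begin{proof}
The \emph{runs} of a word are the maximal blocks of equal letters that remain after deleting every $\xi_j$ with $j\notin J$. Write $a_t=a_t'+a_t''$, where $a_t''\ne0$ collects the words containing $\xi_{i_t}$, and expand the product. A term that uses some $a_t'$ contains only words with fewer than $k$ runs.

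Let $u_t$ be a shortest word appearing in $a_t''$. The word $u=u_1\cdots u_k$ has exactly $k$ runs, so only the term $a_1''\cdots a_k''$ can contribute to its coefficient. In any factorization of $u$ into words of $a_1'',\ldots,a_k''$, the $t$th factor has length at least $|u_t|$, and hence equals $u_t$. So the nonempty word $u$ has coefficient $1$ in $a_1\cdots a_k$.
\end{proof}

List the nonempty words as $w_1,w_2,\ldots$, and set $\kappa(g)=\sum_t3^{-t}g[w_t]$, reading coefficients as the integers $0$ and $1$. This is a continuous injection $G\to[0,1/2]$. We define $\CH=\{h_g:g\in G\}$, where
\[ h_g(i)=\tfrac23\big(g[\xi_i]+\kappa(\lambda_i(g))\big). \]
This class is a continuous image of $G$, so it is compact. The label $h_g(i)$ lies in $[0,1/3]$ if $g[\xi_i]=0$, and in $[2/3,1]$ otherwise. By Lemma~\ref{lem:coset},
\begin{equation}\label{eq:labels}
h_g(i)=h_{g'}(i)\iff g^{-1}g'\text{ does not involve }\xi_i.
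\end{equation}

\paragraph{Arbitrary learners succeed.}
Fix $x\in\N^n$ and let $J$ be the set of its entries. We claim that the vertex-edge incidence graph of the OIG of $\CH|_x$ is a forest. A cycle would give vertices $v_0,v_1,\ldots,v_k=v_0$ such that $v_{t-1}$ and $v_t$ differ in exactly one position $p_t$. Distinct edges through a vertex have distinct directions, so $p_t\ne p_{t+1}$. The point $i_t=x_{p_t}$ occurs only once in $x$, since its label changes while all others stay fixed. Hence $i_t\ne i_{t+1}$.

Choose $g_t\in G$ inducing $v_t$, with $g_k=g_0$. By \eqref{eq:labels}, the series $a_t=g_{t-1}^{-1}g_t$ satisfy the hypotheses of Lemma~\ref{lem:free}. But their product is $1$, which proves the claim.

Using the axiom of choice, root each tree at a vertex of the OIG and assign each edge to its parent. Every vertex receives all of its incident edges, except possibly its own parent. Doing so for each $x$ gives a rule with $L(f,\mathcal R_n)\le1/n$. The construction of Lemma~\ref{lem:convert}(1) turns it into a learner with sample size $n-1$ and error $1/n$. Every finite subgraph can be oriented in the same way, with outdegrees at most $1$. So the $\gamma$-OIG dimension is at most $2$.

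\paragraph{Measurable learners fail.}
Draw $g\in G$ with independent uniform coefficients on the nonempty words. The map $g\mapsto g'=g(1+\xi_i)$ adds $g[w]$ to the coefficient of each word $w\xi_i$, and leaves the other coefficients alone. On any finite prefix-closed set of words this is a triangular bijection of the coefficients. Thus $g'$ has the same law as $g$.

By \eqref{eq:labels}, $h_g$ and $h_{g'}$ agree at every $j\ne i$. Also $g'[\xi_i]\ne g[\xi_i]$, so $|h_g(i)-h_{g'}(i)|\ge1/3$. Let $y=(h_g(1),\ldots,h_g(n))$. For any $i\in[n]$ and any Borel function $\phi$,
\[ \E|\phi(y_{-i})-y_i|=\tfrac12\,\E\big[\,|\phi(y_{-i})-h_g(i)|+|\phi(y_{-i})-h_{g'}(i)|\,\big]\ge\tfrac16 . \]
Hence $\beta_\CH(n)\ge1/6$. By Lemmas~\ref{lem:convert}(2) and~\ref{lem:lower}, a universally measurable learner that attains error $\epsilon$ must have $2\epsilon\ge1/6$. \qed

\subsection{Proof of Theorem~\ref{thm:borel}}\label{app:borel}

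By Lemma~\ref{lem:lower}, it suffices to prove the last inequality of the theorem, and we may assume that $d_{\epsilon/32}(\CH)$ is finite. Set
\[ n=\max\{d_{\epsilon/32}(\CH)+1,\ \lceil32/\epsilon\rceil\},\qquad c=\epsilon/16, \]
so that $\beta_\CH(n)<c$. Let $t$ be the least odd integer with $t\ge32\ln(8/\epsilon)$.

Write $\mathcal R_n=\bigcup_kR^k$, where each $R^k$ is analytic with closed sections. By taking finite unions, we may assume that the $R^k$ are increasing and permutation-invariant. Since $\overline{R^k_x}=R^k_x\subseteq\CH|_x$, Lemmas~\ref{lem:select} and~\ref{lem:convert}(1) give order-invariant Borel learners $A_k$ with sample size $n-1$ such that
\[ \ell_k(z):=\frac1n\sum_{i=1}^n|A_k(z_{-i},x_i)-y_i|\le c\qquad\text{for all }z\in R^k. \]
Let $C_k=\{z\in\CZ^n:\ell_j(z)\le c\text{ for all }j\ge k\}$. These sets are Borel, permutation-invariant, and increasing, and $C_k\supseteq R^k$. The \emph{rank} of $z$ is the least $k$ with $z\in C_k$. It is defined for every $z\in\mathcal R_n$, and we set it to $1$ where it is undefined.

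\paragraph{The learner.}
Draw $t$ samples of size $n$, and let $k$ be the largest of their ranks. (This is the usual way to estimate a maximum over a countable set; see \citealp{emx}.) Then draw $t$ further samples $T_1,\ldots,T_t$ of size $n-1$. At a test point $x$, output the median of $A_k(T_1,x),\ldots,A_k(T_t,x)$. This learner is Borel, and its sample size is at most $2tn$, which is within the stated bound.

\paragraph{Choosing the rank.}
Fix a realizable distribution $D$, and let $k_0$ be least with $D^n(C_{k_0})\ge7/8$. A sample has rank below $k_0$ with probability less than $7/8$. So $k<k_0$ with probability at most $(7/8)^t\le e^{-t/32}$. From now on, condition on a value $k\ge k_0$, and put $u=1-D^n(C_k)\le1/8$.

\paragraph{Conditioning on the test point.}
For $\zeta=(x,y)\in\CZ$ and $T\sim D^{n-1}$, define
\[ q(\zeta)=\Pr_T[(T,\zeta)\notin C_k],\qquad
a(\zeta)=\E_T\big[\,|A_k(T,x)-y|\cdot\mathbf 1\{(T,\zeta)\in C_k\}\,\big]. \]
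By exchangeability and the symmetry of $A_k$ and $C_k$,
\[ \E_{\zeta\sim D}\,a(\zeta)=\E_{z\sim D^n}\big[\ell_k(z)\mathbf 1\{z\in C_k\}\big]\le c. \]
In $L^2(D^n)$, the function $q(z_j)-u$ is the projection of $\mathbf 1\{z\notin C_k\}-u$ onto the mean-zero functions of $z_j$. These $n$ subspaces are mutually orthogonal, so Bessel's inequality gives $n\operatorname{Var}q\le u(1-u)\le1/8$. By Chebyshev's inequality, $\Pr_\zeta[q(\zeta)>1/4]\le8/n$.

\paragraph{Taking the median.}
Fix $\zeta=(x,y)$ with $q(\zeta)\le1/4$. By Markov's inequality,
\[ \Pr_T\big[\,|A_k(T,x)-y|>8a(\zeta)\,\big]\le\tfrac14+\tfrac18=\tfrac38 . \]
By Hoeffding's inequality, the median is within $8a(\zeta)$ of $y$ except with probability $e^{-t/32}$. The loss never exceeds $1$, so the expected error of the learner is at most
\[ 8c+\frac8n+2e^{-t/32}\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon4=\epsilon. \]
This completes the proof. \qed

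\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

For an arbitrary set $R\subseteq\CZ^n$, let $I(R)$ be the infimum of $L(f,R)$ over universally measurable $n$-rules. The function $I$ is monotone. We verify the other two hypotheses of Choquet's theorem.

\paragraph{Increasing unions.}
Let $R^1\subseteq R^2\subseteq\cdots$ have union $R$. Choose universally measurable rules $f^k$ with $L(f^k,R^k)\le I(R^k)+1/k$, and define
\[ f_i(x,y_{-i})=\Lambda\big((f_i^k(x,y_{-i}))_{k\in\N}\big), \]
where $\Lambda$ is a medial limit. This function takes values in $[0,1]$. It is the composition of $\Lambda$ with a universally measurable map into $[0,1]^\N$, so it is universally measurable.

The functional $\Lambda$ is linear and positive, and it fixes constants. Hence $|\Lambda(a)-s|\le\Lambda((|a_k-s|)_k)$ for every real $s$. Each $z\in R$ lies in all but finitely many $R^k$, so
\[ L(f,z)\le\Lambda\big((L(f^k,z))_k\big)\le\limsup_kL(f^k,z)\le\lim_kI(R^k). \]
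Thus $I(R)=\lim_kI(R^k)$. Taking $R^k=R$ for all $k$ shows that the infimum defining $I(R)$ is attained.

\paragraph{Compact sets.}
Let $K\subseteq\CZ^n$ be compact, and let $c>\sup_xB(K_x)$. With $g^j$ as in Lemma~\ref{lem:select}, put
\[ E_j=\{x\in\CX^n:L(g^j,y)\ge c\text{ for some }y\in K_x\}. \]
Each $E_j$ is a projection of a compact set, and is therefore closed. By Proposition~\ref{prop:minimax}, $\bigcap_jE_j=\emptyset$.

Fix a compatible metric on $\CX^n$, and set $\omega_j(x)=2^{-j}\min\{1,\operatorname{dist}(x,E_j)\}$, where $\operatorname{dist}(x,\emptyset)=\infty$. Then $\sum_j\omega_j$ is continuous and everywhere positive, so
\[ f_i(x,y_{-i})=\frac{\sum_j\omega_j(x)\,g_i^j(y_{-i})}{\sum_j\omega_j(x)} \]
is jointly continuous. If $(x,y)\in K$ and $\omega_j(x)>0$, then $L(g^j,y)<c$. By convexity, the open set $U=\{z:L(f,z)<c\}$ contains $K$, and clearly $I(U)\le c$.

Now suppose that $I(K)<c'$. Lemma~\ref{lem:lower} gives $\sup_xB(K_x)\le I(K)$, so we may take $c$ strictly between $I(K)$ and $c'$ to obtain an open $U\supseteq K$ with $I(U)<c'$. Letting $c$ decrease to $\sup_xB(K_x)$ also shows that $I(K)=\sup_xB(K_x)$.

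\paragraph{Analytic sets.}
By Choquet's theorem,
\[ I(\mathcal R_n)=\sup_{K\subseteq\mathcal R_n\text{ compact}}\ \sup_xB(K_x)\le\beta_\CH(n). \]
Lemma~\ref{lem:lower} gives the reverse inequality, as well as the lower bound on $m^{\univ}_\CH$. For the upper bound, apply Lemma~\ref{lem:convert}(1) to an optimal rule with $n=d_\epsilon(\CH)+1$. \qed

\subsection{Proof of Theorem~\ref{thm:noborel}}\label{app:noborel}

Fix $n\ge2$. We first build a family of problems on $n$ points, indexed by a level $r\ge0$. Level $r$ consists of a Polish space $\Sigma_r$ of \emph{symbols}, a continuous map $\bit:\Sigma_r\to\{0,1\}$, and a closed set $U_r\subseteq\Sigma_r^n$.

\paragraph{Level zero.}
Let $\Sigma_0=\{0,1\}\times\N\times\{0,1\}^n$, with the discrete topology. A symbol $(b,\rho,w)$ has bit $b$, \emph{priority} $\rho$, and \emph{hints} $w$. A tuple $((b_i,\rho_i,w_i))_{i\in[n]}$ belongs to $U_0$ if
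\[ w_j(i)=b_i\qquad\text{whenever }i\ne j\text{ and }\rho_i\le\rho_j. \]
That is, each symbol knows the bits of those with no greater priority. This is a variant of the tree class of \citet{brukhim}.

\paragraph{Higher levels.}
Let $\Sigma_{r+1}$ be the set of sequences in $\Sigma_r$ whose bits are eventually constant. The bit of such a sequence is this eventual value. There are countably many eventually constant bit sequences $s$, and we topologize $\Sigma_{r+1}$ as the disjoint union over $s$ of the products $\prod_k\{\sigma\in\Sigma_r:\bit\sigma=s_k\}$. An element of $\Sigma_{r+1}^n$ can be read as a sequence of \emph{rows} in $\Sigma_r^n$. It belongs to $U_{r+1}$ if every row belongs to $U_r$.

\medskip
For $b\in\{0,1\}^n$, let $V_b^r$ be the set of tuples in $U_r$ whose vector of bits is $b$. A \emph{cube edge} in direction $i$ is a pair $e\subseteq\{0,1\}^n$ of vectors that differ only in coordinate $i$. We call $v_{-i}$ the \emph{$i$-view} of $v$.

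\begin{lemma}\label{lem:open}
Each $V_b^r$ is a nonempty Polish space. For each cube edge $e$ in direction $i$, there is a Polish space $W_e^r\subseteq\Sigma_r^{n-1}$ such that, for both $b\in e$, the $i$-view is a continuous open surjection $V_b^r\to W_e^r$.
\end{lemma}
\begin{proof}
At level zero all spaces are discrete, and taking $w_j=b$ for all $j$ shows that $V_b^0\ne\emptyset$. The $i$-view of any element of $U_0$ can be completed with either bit at position $i$, by giving that position the strictly largest priority and correct hints. So the two endpoints of $e$ have the same set of $i$-views.

For the inductive step, $V_b^{r+1}$ is the disjoint union of the products $\prod_kV_{b^k}^r$, over sequences $(b^k)$ that are eventually equal to $b$. Let $W_e^{r+1}$ be the disjoint union of the products $\prod_kW_{e^k}^r$, over sequences $(e^k)$ of cube edges in direction $i$ that are eventually equal to $e$. A product of continuous open surjections is a continuous open surjection. The $i$-view therefore maps each piece of $V_b^{r+1}$ continuously and openly onto a piece of $W_e^{r+1}$, and every piece is reached.
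\end{proof}

A \emph{strategy at level $r$} consists of a Borel map $\tau_e:(W_e^r)^\N\to e$ for each cube edge $e$. The \emph{outdegree} of $v\in(V_b^r)^\N$ is the number of cube edges $e\ni b$ for which $\tau_e$, applied to the entrywise view of $v$ in the direction of $e$, does not return $b$. The strategy is \emph{good} if, for every $b$, comeager many $v\in(V_b^r)^\N$ have outdegree less than $n/2$.

\begin{lemma}\label{lem:descend}
Suppose that some good strategy at level $r+1$ has $\tau_{e'}$ constant for all $e'$ in a set $F$. Then for any cube edge $e$, some good strategy at level $r$ has $\tau_{e'}$ constant for all $e'\in F\cup\{e\}$.
\end{lemma}
\begin{proof}
Let $i$ be the direction of $e$, and let $W$ be the disjoint union of the spaces $W^r_{e'}$ over all cube edges $e'$ in direction $i$. By Lemma~\ref{lem:open}, the $i$-view is a continuous open surjection $U_r\to W$.

\emph{Step 1: fixing the decision on $e$.} The map $\tau_e$ takes at most two values, so it is constant on $O\setminus M$ for some nonempty open set $O$ and meager set $M$. Call this constant $b^*$. After shrinking $O$, we may assume that there are integers $p,k$ and nonempty open sets $O_{a,l}\subseteq W$, for $a\le p$ and $l\le k$, such that $O$ has the following form. It consists of the elements of $(W_e^{r+1})^\N$ whose $a$th entry, for each $a\le p$, has its $l$th row in $O_{a,l}$ for $l\le k$ and all later rows in $W_e^r$.

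\emph{Step 2: prefixes.} Let
\[ P=\{(u^0,u^1)\in U_r\times U_r:u^0_{-i}=u^1_{-i}\}, \]
a closed set. Both projections $P\to U_r$ are continuous surjections. They are also open. Indeed, for open $O_0$ and $O_1$, the first projection of $P\cap(O_0\times O_1)$ consists of the points of $O_0$ whose $i$-view is the $i$-view of some point of $O_1$, and this set is open. Let $Q$ be the disjoint union of the spaces $P^j$ for $j\ge0$. We call its elements \emph{prefixes}.

For $b\in\{0,1\}^n$, define $\phi_b:Q\times(V_b^r)^\N\to V_b^{r+1}$ as follows. Replace each pair $(u^0,u^1)$ of the prefix by the row $u^{b_i}$, and then append the given sequence of rows. This map is a continuous open surjection, and hence so is its countable power
\[ \Phi_b:Q^\N\times(V_b^r)^{\N\times\N}\to(V_b^{r+1})^\N. \]

Consider a cube edge $e'$ in direction $j$. A prefix gives rows with the same $j$-views at both endpoints of $e'$. If $j\ne i$, this is because the endpoints have the same $i$th bit. If $j=i$, it is by the definition of $P$. So for each $q\in Q^\N$ there is a continuous map $\Psi_{e',q}:(W_{e'}^r)^{\N\times\N}\to(W_{e'}^{r+1})^\N$ such that
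\begin{equation}\label{eq:views}
\Phi_b(q,v)_{-j}=\Psi_{e',q}(v_{-j})\qquad\text{for both }b\in e'\text{ and all }v\in(V_b^r)^{\N\times\N},
\end{equation}
where views are taken entrywise.

\emph{Step 3: choosing the prefixes.} Let $M_b\subseteq(V_b^{r+1})^\N$ consist of the points of outdegree at least $n/2$ and, when $b\in e$, also of the points whose $i$-view lies in $M$. This set is meager, since the strategy is good and the $i$-view is continuous and open. So $\Phi_b^{-1}(M_b)$ is meager. By the Kuratowski--Ulam theorem, comeager many $q\in Q^\N$ have the property that
\begin{equation}\label{eq:generic}
\{v:\Phi_b(q,v)\in M_b\}\text{ is meager for every }b.
\end{equation}
Consider also the set of $q$ such that, for each $a\le p$, the prefix $q_a$ has length $k$ and its $l$th pair has $i$-view in $O_{a,l}$ for all $l\le k$. This set is open and nonempty, so we may fix a $q$ in it that satisfies \eqref{eq:generic}. For this $q$, the map $\Psi_{e,q}$ takes all of its values in $O$.

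\emph{Step 4: the new strategy.} Identify $\N\times\N$ with $\N$. Set $\tau_e'\equiv b^*$, and $\tau_{e'}'=\tau_{e'}\circ\Psi_{e',q}$ for $e'\ne e$. These maps are Borel, and those indexed by $F\cup\{e\}$ are constant. Suppose that $\Phi_b(q,v)\notin M_b$. By \eqref{eq:views} and Step 1, the new strategy makes the same decisions at $v$ as the old one makes at $\Phi_b(q,v)$. Thus $v$ has outdegree less than $n/2$. By \eqref{eq:generic}, the new strategy is good.
\end{proof}

\begin{corollary}\label{cor:nogood}
There is no good strategy at level $r(n)=n2^{n-1}$.
\end{corollary}
\begin{proof}
Otherwise, apply Lemma~\ref{lem:descend} once for each of the $n2^{n-1}$ cube edges. We obtain a good strategy at level zero in which every $\tau_e$ is constant. This is an orientation of the cube with all outdegrees less than $n/2$. But the average outdegree of any orientation of the cube is $n/2$.
\end{proof}

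\paragraph{The class.}
Let $\CX$ be the union of the \emph{blocks} $\CX_n=\{n\}\times[n]$ for $n\ge2$. For each $n$, take the construction above with $r=r(n)$, and let $\Theta_n$ be the disjoint union of the spaces $(V_b^r)^\N$ over $b\in\{0,1\}^n$. An element $v\in(V_b^r)^\N$ gives each $i\in[n]$ a sequence $v_i\in\Sigma_r^\N$, all of whose entries have bit $b_i$. Fix a Borel injection $\kappa_n:\Sigma_r^\N\to(0,\frac1{4n}]$, and define
\[ h_v(n,i)=\frac{b_i}2+\kappa_n(v_i),\qquad h_v=0\text{ outside }\CX_n. \]
Let $\CH$ consist of all $h_v$ with $v\in\Theta_n$ for some $n\ge2$. Note that $v_i$ and $h_v(n,i)$ are Borel functions of one another.

\paragraph{Borel learners fail.}
Suppose that a Borel learner with sample size $m$ attains error $1/25$, and let $n=\max(2m,2)$. Lemma~\ref{lem:convert}(2) gives a Borel $n$-rule $f$ with $L(f,\mathcal R_n)\le2/25$. Apply it to the $n$ points of $\CX_n$, and guess that $b_i=1$ exactly when $f_i>5/16$. This guess is a Borel function of the $i$-view, so it defines a strategy at level $r(n)$.

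Labels with bit $0$ are at most $1/8$, and labels with bit $1$ exceed $1/2$. A wrong guess therefore costs more than $3/16$. So every $v\in\Theta_n$ has outdegree at most $\frac{16}3\cdot\frac{2n}{25}<\frac n2$, contradicting Corollary~\ref{cor:nogood}.

\paragraph{Every prior is easy.}
Fix $x\in\CX^N$, a prior $\mu$ on $\CH|_x$, and $\eta>0$. An \emph{address} for block $n$ is a tuple $(k_1,\ldots,k_r)\in\N^r$, where $r=r(n)$. A positive label in that block encodes a sequence in $\Sigma_r^\N$. Take its first entry, then the $k_1$th entry of that, and so on. This ends at a symbol of $\Sigma_0$, which we call the \emph{addressed symbol}. For any $v\in\Theta_n$, the $n$ addressed symbols form an element of $U_0$.

At each of these $r$ steps we select from a sequence whose bits are eventually equal to the bit of the sequence itself. Once $k_1,\ldots,k_{s-1}$ are fixed, the $\mu$-probability that step $s$ changes the bit at any of the $N$ positions therefore tends to $0$ as $k_s\to\infty$. Only finitely many blocks meet $x$. So we can choose an address for each of them such that, with probability at least $1-\eta$, every positive label has the same bit as its addressed symbol. Call this event $\mathcal E$.

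We predict the label at a position holding the point $(n,i)$ by the following Borel rule.
\begin{enumerate}
\item If the same point occurs at another position, copy its label.
\item Otherwise, if no other position in block $n$ has a positive label, predict $0$.
\item Otherwise, among the addressed symbols at the other positions in block $n$, take the first one $(b,\rho,w)$ of greatest priority. Predict $w(i)/2$.
\end{enumerate}
On labels that cannot be decoded, the rule predicts $0$.

Let the labels come from $h_v$ with $v\in\Theta_n$, and suppose that $\mathcal E$ holds. Positions outside block $n$ are predicted exactly. If at most one position lies in block $n$, the total loss is thus at most $1$. If two or more do, then case 2 does not arise within the block, and at most $n$ positions fall under case 3. By the definition of $U_0$, the hint $w(i)$ is correct unless the predicted position has strictly greater priority than every other position in the block. This happens for at most one position. The total loss is then at most $\frac12+n\cdot\frac1{4n}<1$.

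Hence $B(\mu)\le1/N+\eta$. Since $x$, $\mu$, and $\eta$ were arbitrary, $\beta_\CH(N)\le1/N$. \qed

\end{document}
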